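\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}

\title{Convergence of No Policy Regret Play:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Arora, Dinitz, Marinov and Mohri (2018) asserts that the empirical play of two players with sublinear $m$-memory policy regret converges to the set of \emph{policy equilibria}. We first prove it in a few lines for $m=1$, and for stable algorithms with any $m$. We then show that it cannot be proved in full: for every $m\ge2$ it is false, already in a $2\times2$ game. The cause is an independence requirement in the definition of policy equilibrium. Once that requirement is removed, convergence holds for all no policy regret algorithms and all finite memories, and the proof needs only one time average and the law of large numbers. Every equilibrium in the amended sense is a limit of no policy regret play, so no smaller set would make the theorem true.
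\end{abstract}

\section{Introduction}

A learner in a repeated game is usually judged against the best fixed action in hindsight. \emph{External regret} makes this comparison with the opponent's moves held fixed. \emph{Policy regret} \citep{adt} lets the opponent respond to the fixed action. When both players have no external regret, their average play approaches the set of coarse correlated equilibria (CCEs), and the proof is short: the regret bounds, divided by the number of rounds, are the equilibrium inequalities.

\citet{admm}, henceforth ADMM, proposed the analogue for policy regret. They defined a \emph{policy equilibrium} as a distribution over pairs of reaction functions, evaluated at a stationary distribution of the Markov chain it induces. Their main result (ADMM, Theorem~4.8) says that if both players have sublinear $m$-memory policy regret, then the empirical distributions of actual and counterfactual play converge to the set $S$ generated by policy equilibria. Their argument uses empirical transition matrices, a product measure built from those matrices, and a perturbation bound for stationary distributions.

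In this paper, we look for a proof as direct as the one for CCEs. For $m=1$ there is one, which uses only constant reaction functions and also covers stable algorithms for every $m$ (Theorem~\ref{thm:const}). The case $m=1$ is degenerate, however, because the opponent has no time to react. \emph{For every $m\ge2$ the published statement is false} (Theorem~\ref{thm:false}), so we do not prove it as printed. Our counterexample is played in ADMM's own example game.

We prove instead the strongest statement that holds under ADMM's hypothesis. A Markov chain draws the next pair of reaction functions independently of the current state, whereas learning can correlate the two. We allow this correlation and change nothing else. Our main result (Theorem~\ref{thm:main}) is that no policy regret play converges to the resulting set $S^*$. The proof averages the pair (last action profile, current reaction functions) over time and passes to the limit. Finally, Theorem~\ref{thm:converse} shows that every point of $S^*$ is attained.

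\section{Related work}

The closest work is ADMM, to whom we owe the model, the view of a player as choosing a function in each round, and the equilibrium inequalities. None of their lemmas is used here. We know of no later proof or correction of their convergence theorem. Losses with memory were studied by \citet{merhav}, and reactive opponents by \citet{fm}, who used tit-for-tat to show the limits of external regret. \citet{adt} obtained sublinear policy regret against memory bounded adversaries by mini-batching. More recently, \citet{loyz} studied a regret with history dependent comparators and related it to subgame perfect equilibria. One of their algorithms optimizes over occupancy measures.

Our technique comes from Markov decision processes. There, the long run state-action frequencies of any policy satisfy linear balance equations, and under a communication assumption every solution is attained \citep{derman,mt}. Theorems~\ref{thm:main} and~\ref{thm:converse} adapt these two facts, with action profiles as states and pairs of reaction functions as actions. We prove what we need directly. Writing a transition kernel as a random function is the standard random mapping representation \citep[Chapter~1]{lpw}. Passing from regret bounds to equilibrium inequalities along convergent subsequences is also standard \citep{hm}, and is a step in ADMM's argument.

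\section{Policy regret against a reacting opponent}

\paragraph{The game.} Players $1$ and $2$ have finite action sets $\cA_1,\cA_2$ and utilities $u_1,u_2:\cA\to[0,1]$, where $\cA=\cA_1\times\cA_2$. Utilities extend to distributions by taking expectations. The letter $a$ always denotes an action of player~$1$, and $b$ an action of player~$2$. We write $\delta$ for a point mass and $\sigma^1,\sigma^2$ for the marginals of a distribution $\sigma$ on $\cA$.

\paragraph{The algorithms.} Play starts from a profile $x_0=(a_0,b_0)$. Conditionally on the past, the profile $x_t=(a_t,b_t)$ has law $p_t=p_t^1\times p_t^2$, where $p_t^1=f_t(b_{0:t-1})$ and $p_t^2=g_t(a_{0:t-1})$. The maps $f_t,g_t$ may be random, as they are for bandit algorithms. They are determined before $x_t$ is drawn and count as part of the past.

\begin{definition}[ADMM, Definitions 3.1 and 4.7]
For $m\in\{1,2,\dots,\infty\}$, let
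\[
q_t^a=g_t(a_{0:t-m},a,\dots,a),\qquad r_t^b=f_t(b_{0:t-m},b,\dots,b).
\]
Thus the last $m-1$ arguments are overwritten, or all of them if there are fewer. The empirical distributions of actual and counterfactual play at time $T$ are
\[
\hs=\avg p_t,\qquad \hs_a=\avg\delta_a\times q_t^a,\qquad \hs_b=\avg r_t^b\times\delta_b .
\]
The \emph{$m$-memory policy regret} of player $1$ is $P(T,a)=\sum_{t=1}^T[u_1(a,q_t^a)-u_1(a_t,p_t^2)]$, and $P(T,b)$ is defined symmetrically. The players have \emph{no policy regret} if, almost surely, $P(T,a)\le o(T)$ and $P(T,b)\le o(T)$ for all $a,b$.
\end{definition}

Our only probabilistic tool is the law of large numbers for martingales: averages of uniformly bounded martingale differences tend to $0$ almost surely. (This follows from the inequality of \citet{azuma} and the Borel--Cantelli lemma.) Applied to $\delta_{x_t}-p_t$, it gives
\begin{equation}\label{eq:lln}
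\avg\delta_{x_t}=\hs+o(1)\quad\text{almost surely.}
\end{equation}
Applied to $u_1(p_t)-u_1(a_t,p_t^2)$, it gives $P(T,a)/T=u_1(\hs_a)-u_1(\hs)+o(1)$, and likewise for player~$2$. So if the players have no policy regret, then almost surely
\begin{equation}\label{eq:noregret}
u_1(\hs_a)\le u_1(\hs)+o(1),\qquad u_2(\hs_b)\le u_2(\hs)+o(1)\qquad\text{for all }a,b.
\end{equation}

For $m=1$ nothing is overwritten, and $\max_aP(T,a)$ is the external regret $R(T)$. For $m\ge2$ the two regrets can be incompatible (ADMM, Theorem~3.2), as the tit-for-tat example of \citet{fm} shows directly. Take actions $\{0,1\}$, utility $u_1(a,b)=(1-a+2b)/3$ and $b_t=a_{t-1}$. With $N=\sum_{t=1}^Ta_t$ we have $R(T)=N/3$ and $P(T,1)\ge(T-N-2)/3$. Their sum is at least $(T-2)/3$, so if one is sublinear, the other is linear.

\section{Policy equilibrium, with and without correlation}\label{sec:eq}

Like ADMM, we work in the main text with reaction functions of memory one, and treat longer memories in the supplementary material. Let $\cF$ be the finite set of pairs $h=(f,g)$ with $f:\cA_2\to\cA_1$ and $g:\cA_1\to\cA_2$. Such a pair maps a profile $x=(a,b)$ to $h(x)=(f(b),g(a))$. A distribution $\pi$ on $\cF$ induces a Markov chain on $\cA$, which applies a fresh independent $h\sim\pi$ at each step. If player~$1$ switches to a fixed action $a$, then from the second step on the state has the law of $(a,g(a))$. This law is therefore the unique stationary distribution after the deviation.

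\begin{definition}[ADMM, Definitions 4.5 and 4.6]\label{def:pe}
For $(f,g)\sim\pi$, let $\sigma_a$ be the law of $(a,g(a))$ and $\sigma_b$ the law of $(f(b),b)$. Call $\pi$ a \emph{policy equilibrium} if its chain has a stationary distribution $\sigma$ with
\begin{equation}\label{eq:ineq}
u_1(\sigma_a)\le u_1(\sigma),\qquad u_2(\sigma_b)\le u_2(\sigma)\qquad\text{for all }a,b.
\end{equation}
Let $S$ be the set of all products $\sigma\times\sigma_a\times\sigma_b$ obtained in this way.\footnote{ADMM's wording can also be read as letting $\sigma$ depend on $(a,b)$. This can only enlarge $S$, so our results on convergence to $S$ still hold. The proof of Theorem~\ref{thm:false} covers both readings.}
\end{definition}

Stationarity says that $h(x)$ has the same law as $x$ when $x\sim\sigma$ and $h\sim\pi$ are \emph{independent}. Our amendment drops the independence.

\begin{definition}\label{def:cpe}
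Let $\mu$ be a distribution on $\cA\times\cF$, and let $(x,h)\sim\mu$ with $h=(f,g)$. The \emph{outcomes} of $\mu$ are the laws $\sigma,\sigma_a,\sigma_b$ of $h(x)$, $(a,g(a))$ and $(f(b),b)$. Call $\mu$ a \emph{correlated policy equilibrium} if $x$ also has law $\sigma$ and \eqref{eq:ineq} holds. Let $S^*$ be the set of all products $\sigma\times\sigma_a\times\sigma_b$ obtained in this way.
\end{definition}

Thus $S$ is the part of $S^*$ that comes from product measures $\mu=\sigma\times\pi$.

\subsection{Convergence of no policy regret play}

We say that \emph{play converges to} a set if, for all $a,b$, the distance from $\hs\times\hs_a\times\hs_b$ to that set tends to $0$. On a finite space this is the same as weak convergence to the set. By compactness, it holds whenever the set contains every limit point. ADMM's theorem asserts that no policy regret play converges to $S$. This is true whenever deviations provoke no reaction on average.

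\begin{theorem}\label{thm:const}
Suppose the players have no policy regret. If $m=1$, then play converges to $S$ almost surely. The same holds for any $m$ provided that, almost surely,
\begin{equation}\label{eq:stable}
\hs_a=\delta_a\times\hs^2+o(1),\qquad \hs_b=\hs^1\times\delta_b+o(1)\qquad\text{for all }a,b.
\end{equation}
\end{theorem}

Condition \eqref{eq:stable} holds for stable algorithms, meaning those for which $\sum_{t\le T}\|q_t^a-p_t^2\|_1$ and $\sum_{t\le T}\|r_t^b-p_t^1\|_1$ are $o(T)$. Without an extra condition the assertion fails.

\begin{theorem}\label{thm:false}
There are a $2\times2$ game and deterministic algorithms with no policy regret for every $m\in\{2,3,\dots,\infty\}$, such that $\hs$ converges to a distribution that is not stationary for any policy equilibrium. Play does not converge to $S$.
\end{theorem}

The value of $m$ that matches reaction functions of memory one is $m=2$, where the opponent sees one overwritten action. This is the case described in ADMM's motivating discussion and example. Our main result handles it with no further assumption on the algorithms.

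\begin{theorem}\label{thm:main}
Let $m=2$. If the players have no policy regret, then play converges to $S^*$ almost surely.
\end{theorem}

By \eqref{eq:lln}, both convergence theorems also hold with the observed frequencies in place of $\hs$. Section~\ref{app:modes} gives versions in probability and in expectation.

\subsection{Proofs of the convergence results}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
For $m=1$, condition \eqref{eq:stable} holds with no error term, so it suffices to prove the second claim. Take any subsequence along which $\hs$ converges, say to $\sigma$. Let $\pi$ be the law of the pair $h$ of constant functions whose joint value is drawn from $\sigma$. Then $h(x)\sim\sigma$ for every $x$, so $\sigma$ is stationary. Moreover $\sigma_a=\delta_a\times\sigma^2$ and $\sigma_b=\sigma^1\times\delta_b$, which by \eqref{eq:stable} are the limits of $\hs_a$ and $\hs_b$. Now \eqref{eq:noregret} gives \eqref{eq:ineq}, so the limit of $\hs\times\hs_a\times\hs_b$ lies in $S$.
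\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample path on which \eqref{eq:lln} and \eqref{eq:noregret} hold. Let $\pi_t$ be the law of the pair $h=(f,g)$ whose values $f(b)\sim r_t^b$ and $g(a)\sim q_t^a$ are all drawn independently. Put
\[
\mu_T=\avg\delta_{x_{t-1}}\times\pi_t .
\]
Overwriting an action by itself changes nothing, so $r_t^{b_{t-1}}=p_t^1$ and $q_t^{a_{t-1}}=p_t^2$. Hence $h(x_{t-1})$ has law $p_t$ under $\pi_t$, and the outcomes of $\mu_T$ are exactly $\hs,\hs_a,\hs_b$. By \eqref{eq:lln}, the law of $x$ under $\mu_T$ is
\[
\avg\delta_{x_{t-1}}=\avg\delta_{x_t}+\frac{\delta_{x_0}-\delta_{x_T}}{T}=\hs+o(1).
\]
Every subsequence has a further subsequence along which $\mu_T$ converges, say to $\mu$. Outcomes are linear in the measure, so $\hs,\hs_a,\hs_b$ converge along it to the outcomes $\sigma,\sigma_a,\sigma_b$ of $\mu$. The last display shows that $x$ has law $\sigma$ under $\mu$, and \eqref{eq:noregret} gives \eqref{eq:ineq}. Thus every limit point of $\hs\times\hs_a\times\hs_b$ lies in $S^*$.
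\end{proof}

\subsection{Relation between the two notions of equilibrium}

We now show that the correlation is necessary. The game is the one in Section~E of ADMM's supplement, with the rows renamed:
\[
\begin{array}{c|cc}
 & c & d\\ \hline
0 & (3/4,\,1) & (0,\,1)\\
1 & (1,\,1) & (0,\,1)
\end{array}
\]

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Player $1$ follows the schedule $a_t=t\bmod2$. Player $2$ plays $b_t=c$ if $a_{t-1}=(t-1)\bmod2$, and $b_t=d$ otherwise. Then $c$ is played in every round $t\ge1$. So $\hs$ converges to the uniform distribution $\sigma$ on $\{(0,c),(1,c)\}$, and $u_1(\sigma)=7/8$.

A fixed action is off schedule in every second round. For any $m\ge2$ it therefore meets $d$ half of the time, and $P(T,a)\le(1/2-7/8)T+O(1)$. The utility of player~$2$ is constant. Hence the players have no policy regret.

Suppose $\sigma$ is stationary for some $\pi$. Draw $x\sim\sigma$ and $h=(f,g)\sim\pi$ independently, so that $h(x)\sim\sigma$. The second coordinate of $h(x)$ is $c$ almost surely, and both rows have positive probability under $\sigma$. By independence, $g(0)=g(1)=c$ almost surely. The first coordinate of $h(x)$ is $f(c)$, which must be uniform. From any starting state the chain thus has law $\sigma$ after two steps, so $\sigma$ is its only stationary distribution. But for $a=1$ we get $u_1(\sigma_a)=u_1(1,c)=1>7/8$. So $\pi$ is not a policy equilibrium.

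Finally, if play converged to $S$, there would be policy equilibria $\pi_n$ with stationary distributions tending to $\sigma$. Stationarity and \eqref{eq:ineq} are closed conditions on compact sets. Any limit point of $(\pi_n)$ would therefore be a policy equilibrium with stationary distribution $\sigma$, which we have just ruled out.
\end{proof}

The failure persists when player $1$ runs a learning algorithm with a guarantee against all memory bounded opponents (Section~\ref{app:learn}).

Two steps of ADMM's proof break down. First, their Lemma~B.6 identifies $\cF$ with the set of all maps $\cA\to\cA$. In a $2\times2$ game these sets have $16$ and $256$ elements, and if every $p_t$ is uniform, their measure $\widehat\pi$ has total mass $1/16$. Second, the proof of their Theorem~B.9 treats $\widehat\pi_a$, which is built from counterfactual play, as having the same marginal on $g$ as $\widehat\pi$, which is built from actual play alone.

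The set $S^*$ is no larger than it has to be.

\begin{theorem}\label{thm:converse}
Let $m=2$. For every correlated policy equilibrium $\mu$, there are deterministic algorithms with no policy regret for which $\hs,\hs_a,\hs_b$ converge to the outcomes of $\mu$, for all $a,b$.
\end{theorem}

Since $S$ is closed, ADMM's assertion for $m=2$ holds in a given game if and only if $S=S^*$. For particular algorithms, their conclusion can also be recovered when the correlation disappears in the limit. The next result covers the play in their Section~E, and any pair of fixed memory one reaction rules with no policy regret.

\begin{corollary}\label{cor:product}
In Theorem~\ref{thm:main}, suppose also that almost surely either (i) $\hs$ converges to a point mass, or (ii) $q_t^a$ and $r_t^b$ converge as $t\to\infty$ for all $a,b$. Then play converges to $S$ almost surely.
\end{corollary}

Both results are proved in Section~\ref{app:proofs}.

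\section{Discussion}

No policy regret play is characterized by two conditions: deviations do not pay, and the previous profile has the same long run distribution as the current one. Both are linear in $\mu$, so correlated policy equilibria form a polytope, as CCEs do. The further requirement that $\mu$ be a product is what calls for Markov chains, and learning does not enforce it.

Some questions remain. In which games does $S=S^*$, and how different can the utilities in the two sets be? What describes the limits of play when the comparators are reaction functions instead of fixed actions?

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Remaining proofs for Section~\ref{sec:eq}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
View each pair $(x,h)$ as a directed edge from $x$ to $h(x)$ with weight $\mu(x,h)$. Since $x$ and $h(x)$ have the same law, the weight entering each vertex equals the weight leaving it. Hence $\mu=\sum_j\lambda_j\mathbf 1_{C_j}$ for finitely many directed cycles $C_j$ and weights $\lambda_j>0$. To see this, follow edges of positive weight until a vertex repeats, subtract the smallest weight on the resulting cycle from all of its edges, and iterate.

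Build an infinite walk $(x_{t-1},h_t)_{t\ge1}$ in phases. In phase $n$, for each $j$ in turn, move to a vertex of $C_j$ in one step using a pair of constant functions, and then go around $C_j$ exactly $\lfloor n\lambda_j\rfloor$ times. The vector of edge counts in phase $n$ is $n\mu+O(1)$. At any time $T$ during phase $n$, the cumulative counts are therefore $n^2\mu/2+O(n)$, and $T=n^2/2+O(n)$. So the edge frequencies converge to $\mu$.

In round $t$, let each player apply its component of $h_t$ to the opponent's last action. Play then follows the walk. In the proof of Theorem~\ref{thm:main} we have $\pi_t=\delta_{h_t}$, so $\mu_T$ is the vector of edge frequencies. Its outcomes $\hs,\hs_a,\hs_b$ thus converge to those of $\mu$. Finally, $P(T,a)/T\to u_1(\sigma_a)-u_1(\sigma)\le0$, and likewise for player~$2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
It suffices to show that every limit point $\mu$ of $(\mu_T)$ is a product. In case (i), $x$ is constant under $\mu$, and so is independent of $h$. In case (ii), $\pi_t$ converges to some $\pi$. The $\ell_1$ distance from $\mu_T$ to $\bigl(\avg\delta_{x_{t-1}}\bigr)\times\pi$ is then at most $\avg\|\pi_t-\pi\|_1$, which tends to $0$.
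\end{proof}

\subsection{Other modes of convergence}\label{app:modes}

If the hypotheses of Theorem~\ref{thm:const} or~\ref{thm:main} hold in probability, so does the conclusion. Indeed, every sequence of times has a subsequence along which the hypotheses hold almost surely, and the proofs apply along it. In particular, ADMM's on average stability with a sublinear bound gives $\E\sum_{t\le T}\|q_t^a-p_t^2\|_1=o(T)$ and the analogue for $r_t^b$, and hence \eqref{eq:stable} in probability.

If the regret is sublinear only in expectation, then \eqref{eq:noregret} holds for $\E\hs,\E\hs_a,\E\hs_b$. These are the outcomes of $\E\mu_T$, under which $x$ has law $\E\hs+O(1/T)$. The proof of Theorem~\ref{thm:main} then shows that $\E\hs\times\E\hs_a\times\E\hs_b$ converges to $S^*$. If \eqref{eq:stable} holds for the expectations, the proof of Theorem~\ref{thm:const} gives convergence to $S$.

\subsection{The counterexample with a learning algorithm}\label{app:learn}

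We use Corollary~1 of \citet{adt}. Fix the number of arms, and let the utilities lie in $[0,1]$ and depend on the round and on a bounded number of most recent arms. Then Exp3, run for $T$ rounds on mini-batches of length $\Theta(T^{1/3})$, has expected policy regret $O(T^{2/3})$ with respect to every arm.

Let player $1$ run this algorithm with three arms: play $0$, play $1$, and play $t\bmod 2$. This gives sublinear expected policy regret against every memory bounded opponent. Keep player~$2$ as in Theorem~\ref{thm:false}; that player has zero regret against any opponent. Up to $O(1)$ per batch, the three arms earn $3/8$, $1/2$ and $7/8$ per round. If the first two are used for $N_0$ and $N_1$ rounds, the policy regret with respect to the third is $N_0/2+3N_1/8+O(T^{2/3})$. Hence $\E[N_0+N_1]=O(T^{2/3})$. As $T\to\infty$, the observed frequencies, and with them $\hs$, converge in probability to the same $\sigma$ as in Theorem~\ref{thm:false}.

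\section{Longer memories}

Let $\cF$ now consist of the pairs $h=(f,g)$ with $f:\cA_2^{m_1}\to\cA_1$ and $g:\cA_1^{m_2}\to\cA_2$, for finite $m_1,m_2\ge0$. A state is a window $z\in\cA^\ell$ of consecutive profiles, where $\ell=\max(m_1,m_2,1)$. Let $h(z)\in\cA$ be the profile obtained by applying $f$ to the last $m_1$ actions of player~$2$ in $z$, and $g$ to the last $m_2$ actions of player~$1$. Let $\Phi(z,h)$ be $z$ with its oldest profile deleted and $h(z)$ appended.

For $(z,h)\sim\mu$, the outcomes $\sigma,\sigma_a,\sigma_b$ are the laws of $h(z)$, $(a,g(a,\dots,a))$ and $(f(b,\dots,b),b)$. Call $\mu$ a correlated policy equilibrium if $\Phi(z,h)$ has the same law as $z$ and \eqref{eq:ineq} holds. This defines $S^*$. Product measures define $S$, and correspond to stationary distributions of the chain in Section~C of ADMM's supplement.

\begin{theorem}\label{thm:memory}
Define $q_t^a$ by overwriting the last $m_2$ arguments of $g_t$, and $r_t^b$ by overwriting the last $m_1$ arguments of $f_t$. If the players have no policy regret, then play converges to $S^*$ almost surely.
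\end{theorem}

Taking $m_1=m_2=m-1$ covers $m$-memory policy regret for every finite $m$ and arbitrary algorithms. The theorem also covers $m=\infty$ when $f_t$ and $g_t$ depend only on their last $m_1$ and $m_2$ arguments.

\begin{proof}
For $t\ge\ell$ let $z_t=(x_{t-\ell},\dots,x_{t-1})$. Let $\pi_t$ draw all the values
\[
f(\beta)\sim f_t(b_{0:t-m_1-1},\beta),\quad \beta\in\cA_2^{m_1},\qquad
g(\alpha)\sim g_t(a_{0:t-m_2-1},\alpha),\quad \alpha\in\cA_1^{m_2},
\]
independently. Let $\mu_T$ be the average of $\delta_{z_t}\times\pi_t$ over $\ell\le t\le T$. Under $\pi_t$, the profile $h(z_t)$ has law $p_t$. So the outcomes of $\mu_T$ are $\hs,\hs_a,\hs_b$ up to $O(1/T)$, and $\Phi(z_t,h)$ has law $\E[\delta_{z_{t+1}}\mid\text{past}]$. Under $\mu_T$, the laws of $\Phi(z,h)$ and $z$ therefore differ by the average of
\[
\bigl(\E[\delta_{z_{t+1}}\mid\text{past}]-\delta_{z_{t+1}}\bigr)+\bigl(\delta_{z_{t+1}}-\delta_{z_t}\bigr).
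\]
The first terms are bounded martingale differences and the second terms telescope, so this average tends to $0$ almost surely. Together with \eqref{eq:noregret}, this makes every limit point of $(\mu_T)$ a correlated policy equilibrium. We conclude by compactness, as in Theorem~\ref{thm:main}.
\end{proof}

The other three theorems extend as well. In Theorem~\ref{thm:const}, constant functions produce independent profiles with law $\sigma$, so the $\ell$-fold product of $\sigma$ is stationary, and the rest of the proof is unchanged. In Theorem~\ref{thm:converse}, with regret as in Theorem~\ref{thm:memory}, the edges run from $z$ to $\Phi(z,h)$, and moving to a prescribed vertex takes $\ell$ steps instead of one.

Theorem~\ref{thm:false} holds for all $m_1,m_2$, so longer memories do not rescue the published statement. Consider a stationary chain induced by some $\pi$, whose profile in each round is uniform on $\{(0,c),(1,c)\}$. Player~$2$ always plays $c$. The successive actions of player~$1$ are then values $f(c,\dots,c)$ of independent draws, so they are independent and uniform. Every word in $\{0,1\}^{m_2}$ thus occurs with positive probability, independently of the next $g$. This forces $g\equiv c$ almost surely. Every stationary distribution of the chain then gives player~$1$ utility $7/8$, while the deviation $a=1$ earns $1$. So $\pi$ is not a policy equilibrium, and the compactness argument applies as before.

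\end{document}
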